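# Coefficient Synthesis for Threshold Automata with One Unknown Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold automata model fault-tolerant distributed algorithms, and coefficient synthesis asks whether the unknown coefficients in their guards can be chosen so that an error location is never covered. This problem is undecidable in general. Often, however, a designer is looking for just one expression, such as the size of a quorum, which is then used in many guards. We therefore consider sketches whose guards are fully specified except for a single affine threshold with arbitrarily many unknown coefficients.

We show that synthesis for these sketches is NEXP-complete when the coefficients are arbitrary integers, and also when they are arbitrary rationals from a given bounded interval. Over all the rationals it is undecidable. With two unknown thresholds, all three problems are undecidable. Finally, suppose that the single threshold occurs only with a positive multiplier, in guards that use $\ge$ or $<$. Then the correct coefficient vectors in a bounded box form a finite union of rational polyhedra, and synthesis over an interval is $\Sigma_2^p$-complete. For such sketches, the known $\Sigma_2^p$ upper bound for "sane" thresholds holds against coverability without any bound on the denominators.

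**Keywords:** Threshold automata, Coefficient synthesis, Semilinear sets, Numerical semigroups

## 1. Introduction

In a threshold automaton [11], any number of identical processes move between finitely many locations and increment shared message counters. A guard compares a counter with a *threshold*, which is an affine expression in quantities such as the number $n$ of processes and the number $t$ of tolerated faults. Lazić, Konnov, Widder and Bloem [12] proposed to compute thresholds automatically. The designer writes a *sketch* containing templates such as $s_0+s_1n+s_2t$, and a tool searches for coefficients that make the protocol correct for all admissible $n$ and $t$.

Their search is finite because the coefficients are rationals of bounded magnitude *and* bounded denominator. Balasubramanian [3] proved that the unrestricted problem is undecidable, already for acyclic sketches and coverability properties. His reduction introduces new guards for each atom of an arithmetic formula, and so it combines the indeterminates into many different thresholds. A voting protocol, in contrast, may have a single quorum size that is tested throughout. This suggests a question that appears not to have been considered: *is synthesis decidable when only one threshold is unknown?*

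We show that the answer depends on the domain of the coefficients. With one unknown threshold, either of the two bounds can be dropped, but not both. With two unknown thresholds, neither can be dropped. The following table gives our results, all of which concern coverability properties. The interval $[A,B]$ and the number of coefficients are part of the input. A sketch is *rise/fall* if unknown thresholds occur only with positive multipliers, in guards that use $\ge$ or $<$.

| Coefficients | One unknown threshold | Two or more |
|---|---|---|
| $\mathbb Z\cap[A,B]$ | $\Sigma_2^p$-complete | $\Sigma_2^p$-complete |
| $\mathbb Z$ | NEXP-complete | undecidable |
| $\mathbb Q\cap[A,B]$ | NEXP-complete; $\Sigma_2^p$-complete if rise/fall | undecidable |
| $\mathbb Q$ | undecidable | undecidable |

The first row is the bounded problem of [3, 4], and we only add that its hardness needs just one threshold. The other rows are new.

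The reason for decidability is geometric. The graph of a threshold is a hyperplane, and the threshold is correct exactly when this hyperplane, suitably rounded, misses a certain semilinear set. For integer coefficients, this says that certain affine expressions in the coefficients lie outside the monoids generated by certain others. Our main technical result is a small-solution theorem for systems of such constraints. For rational coefficients, the monoids must miss a whole interval. This is a polyhedral condition when the coefficients are bounded, but it can express multiplication when they are not.

**Related work.** Synthesis of sane thresholds, which take values between $0$ and $n$, is decidable when the denominators are bounded [12], and lies in $\Sigma_2^p$ [4]. Those papers treat more general temporal specifications and any number of thresholds, but their search spaces are finite.

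One-parametric Presburger arithmetic [5] allows multiplication by a single parameter in arbitrarily many terms. Mansutti and Starchak [15] proved that universality for its existential fragment is coNEXP-complete. Our setting has arbitrarily many parameters in a single term, so their procedures do not apply. Presburger functional synthesis [2] constructs Skolem functions without requiring them to be affine.

Our treatment of congruences follows the local-to-global method of Lipshitz [14] for linear divisibility constraints, which was made quantitative in [13, 6]. Those works handle divisibility and greatest common divisors, whereas we also have to handle gaps of numerical semigroups with unknown generators. Our NEXP lower bound adapts the hardness of $\exists\forall$ Presburger arithmetic [7, 8], using Haase's encoding of bits by primes [8].

**Organization of the paper.** Section 2 defines the problems and collects the results we use. Section 3 proves undecidability. Section 4 gives the upper and lower bounds for one threshold and then treats the rise/fall case. Section 5 concludes.

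## 2. Preliminaries

Numbers are written in binary. A *form* is an affine function with integer coefficients. Its *height* is the largest absolute value of a coefficient, including the constant term. For numbers or vectors $y_1,\dots,y_r$, we write
$$\langle y_1,\dots,y_r\rangle=\{c_1y_1+\dots+c_ry_r : c_1,\dots,c_r\in\mathbb N\},$$
where $0\in\mathbb N$. A *linear set* is a set $w+\langle V\rangle$ with $w\in\mathbb Z^e$ and $V\subseteq \mathbb Z^e$ finite. The norm $\|\cdot\|$ is the maximum norm. "Polynomial" and "exponential" refer to the size of the input, and the latter means $2^{\mathrm{poly}}$.

### 2.1. Threshold Automata

We use the model of [3].

**Environment.** An environment consists of a vector $\mathbf p$ of *environment variables* over $\mathbb N$, a *resilience condition* $RC$ given by a quantifier-free Presburger formula in $\mathbf p$, and a form $N(\mathbf p)$ giving the number of processes.

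**Threshold automata.** A threshold automaton has finitely many locations, some of them initial, and finitely many shared variables and rules. A rule has a source location, a target location, a set of shared variables to increment, and a conjunction of guards $b\cdot x\bowtie a(\mathbf p)$. Here $b$ is a positive integer, $x$ is a shared variable, $a$ is a form, and ${\bowtie}\in\{\ge,>,=,<,\le\}$. The automaton is *acyclic* if its rules form an acyclic graph on the locations.

**Configurations and coverability.** A configuration fixes a value $\mathbf p\in RC$, places $N(\mathbf p)$ processes on the locations, and gives each shared variable a value in $\mathbb N$. It is initial if all processes are in initial locations and all shared variables are $0$. In one step, one process takes a rule whose guards hold and performs its increments. The value of $\mathbf p$ never changes. The automaton *covers* $\ell$ if some run from an initial configuration puts a process in $\ell$.

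**Sketches.** An *unknown threshold* is an expression
$$\theta=s_1L_1(\mathbf p)+\dots+s_dL_d(\mathbf p),$$
where the $s_i$ are indeterminates and the $L_i$ are given forms. A *$k$-threshold sketch* has unknown thresholds $\theta_1,\dots,\theta_k$ with disjoint sets of indeterminates. It is defined like a threshold automaton, except that its guards are
$$b\cdot x\bowtie c\cdot\theta_j+a(\mathbf p),$$
where the positive integer $b$, the integer $c$ and the form $a$ are given. Ordinary guards have $c=0$. The sketch is *rise/fall* if every guard with $c\neq0$ has $c>0$ and ${\bowtie}\in\{\ge,<\}$.

An assignment $\mu$ of real numbers to the indeterminates turns $\theta$ into a function $\theta^\mu$ and a sketch $\mathsf{TA}$ into an automaton $\mathsf{TA}[\mu]$, whose guards are evaluated over the reals.

**Coefficient synthesis.** The problem over a domain $\mathbb D$ is the following.

> *Given:* An environment, a sketch $\mathsf{TA}$ and a location $\ell$.
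>
> *Decide:* Whether some assignment $\mu$ with values in $\mathbb D$ is *safe*, meaning that $\mathsf{TA}[\mu]$ does not cover $\ell$.

Integer assignments are used in [3] and rational ones in [4, 12]. Rationals with a given common denominator reduce to $\mathbb Z$ by scaling the guards. When $\mathbb D$ involves an interval $[A,B]$, the integers $A$ and $B$ belong to the input.

**Example 2.1.** Let $RC$ be $n>3t\wedge t\ge f$, let $N=n-f$, and let $\theta=s_0+s_1n+s_2t$ be an unknown quorum size. Each correct process votes by moving from $\ell_0$ to $\ell_1$ and incrementing either $x_0$ or $x_1$. Two rules lead from $\ell_1$ to an error location. Their guards are
$$x_0\ge\theta-f\ \wedge\ x_1\ge\theta-f\qquad\text{and}\qquad x_0\ge n-f\ \wedge\ x_0<\theta .$$
The first says that $f$ faulty votes could complete quorums for both values. The second says that a unanimous vote of the correct processes is not a quorum. This is a one-threshold rise/fall sketch. An assignment is safe exactly when $(n+t)/2<\lceil\theta^\mu\rceil\le n-t$ for all $n>3t$. Both $n-t$ and $(2n+1)/3$ are safe thresholds.

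### 2.2. Facts from Linear Arithmetic

We use three published results.

- **(F1)** Given a threshold automaton and its environment, an existential Presburger formula defining its reachability relation can be constructed in polynomial time [3, Section 4.1].
- **(F2)** The set defined by an existential Presburger formula is a union of linear sets in which the total number of vectors and the absolute values of their entries are at most exponential. This is Pottier's bound [18] applied to a disjunctive normal form; see [8, Section 2.3].
- **(F3)** Feasibility of an integer program with $e$ variables and encoding length $L$ is decidable in time $e^{O(e)}L^{O(1)}$ [10].

We also need two elementary facts.

**(F4)** For every $z\in\mathbb R^e$ and integer $H\ge1$, there is $w\in\mathbb Z^e$ with $\|w\|\le e!\,H^e$ such that $a\cdot w$ and $a\cdot z$ have the same sign for all $a\in\mathbb Z^e$ with $\|a\|\le H$.

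To see this, require $a\cdot w\ge1$ when $a\cdot z>0$, and $a\cdot w=0$ when $a\cdot z=0$. The resulting polyhedron contains a multiple of $z$ and contains no line. Take a vertex and clear its denominators by Cramer's rule.

**(F5)** If the reals $y_1,\dots,y_r$ include a positive and a negative number, then $\langle y_1,\dots,y_r\rangle$ is either dense in $\mathbb R$ or a group $g\mathbb Z$. The latter holds when the $y_i$ are rational.

Indeed, two numbers of opposite signs with an irrational ratio generate a dense monoid, by Kronecker's theorem. If their ratio is rational, the monoid contains both of their negatives.

## 3. Undecidability of Coefficient Synthesis

This section proves two theorems.

**Theorem 3.1.** Coefficient synthesis over $\mathbb Q$ is undecidable for one-threshold sketches, even if they are acyclic and rise/fall.

**Theorem 3.2.** Coefficient synthesis over each of $\mathbb Z$, $\mathbb Q\cap[-1,1]$ and $\mathbb Q$ is undecidable for two-threshold sketches, even if they are acyclic and rise/fall.

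We first prove undecidability of an arithmetic problem, and then translate it into sketches.

### 3.1. Window Constraints

Let $f_0,\dots,f_r$ be forms in rational variables $\alpha$. The *window constraint* $W(f_0;f_1,\dots,f_r)$ holds at $\alpha$ if
$$\big(f_0(\alpha)+\langle f_1(\alpha),\dots,f_r(\alpha)\rangle\big)\cap[0,1)=\emptyset .$$
A *window system* is a finite conjunction of window constraints.

**Lemma 3.3.** The following hold over the rationals.

1. $W(y;1)$ holds iff $y\ge1$, and $W(y;-1)$ holds iff $y<0$. Hence window systems express all linear equations and all strict and non-strict linear inequalities.
2. If $1<X\le2$, then $W(1+Y;X,-X)\wedge W(1-Y;X,-X)$ holds iff $Y\in X\mathbb Z$.
3. If $z\in\mathbb N$ and $0<\varepsilon\le1$, then $W(-2z-1;\,2,\,2+\varepsilon)$ holds iff $z\varepsilon<1$.

*Proof.* Part 1 is immediate.

For part 2, let $\rho\in[0,X)$ be the remainder of $Y$ modulo $X$. The first constraint says that $Y+X\mathbb Z$ misses $[-1,0)$, which means $\rho<X-1$. If $\rho=0$, both constraints hold. If $\rho>0$, the second says $X-\rho<X-1$. Together they would give $1<\rho<X-1\le1$, which is impossible.

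For part 3, note that $\langle2,2+\varepsilon\rangle$ consists of the numbers $2m+j\varepsilon$ with integers $0\le j\le m$. The constraint says that none of them lies in $[2z+1,2z+2)$. If $z\varepsilon<1$, those with $m\le z$ are too small and those with $m>z$ are too large. If $z\varepsilon\ge1$, take $m=z$ and $j=\lceil1/\varepsilon\rceil\le z$. Then $1\le j\varepsilon<2$, so the constraint fails. ∎

**Lemma 3.4.** There is a window system $\mathrm{Mul}(z,\varepsilon,\delta)$ that holds iff $z\in\mathbb N$, $0<\varepsilon\le1$ and $\delta=z\varepsilon<1$.

*Proof.* By Lemma 3.3, a window system can express the conjunction of
$$z\ge0,\quad 2z\in2\mathbb Z,\quad 0<\varepsilon\le1,\quad 0\le\delta<1,\quad z\varepsilon<1,\quad z+\delta\in(1+\varepsilon)\mathbb Z .$$
The triples in the statement satisfy these conditions.

Conversely, suppose that the conditions hold, and write $z+\delta=m(1+\varepsilon)$ with $m\in\mathbb Z$. If $m\ge z+1$, then $m(1+\varepsilon)>z+1>z+\delta$. If $m\le z-1$, then $m(1+\varepsilon)\le z-1+(z-1)\varepsilon<z$. So $m=z$, and $\delta=z\varepsilon$. ∎

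**Proposition 3.5.** It is undecidable whether a window system has a rational solution.

*Proof.* By the negative solution of Hilbert's tenth problem [16], it is undecidable whether a system of equations of the shapes $z_i=1$, $z_i+z_j=z_k$ and $z_iz_j=z_k$ has a solution in positive integers. Given such a system, introduce a variable $\varepsilon$ and one variable $\delta_i$ for each $z_i$. Keep the linear equations. Add $z_i\ge1$ and $\mathrm{Mul}(z_i,\varepsilon,\delta_i)$ for every $i$, and replace each equation $z_iz_j=z_k$ by $\mathrm{Mul}(z_i,\delta_j,\delta_k)$.

In a solution of this window system, the $z_i$ are positive integers and $z_iz_j\varepsilon=z_i\delta_j=\delta_k=z_k\varepsilon$. Since $\varepsilon>0$, the original equations hold. Conversely, a solution of the original equations extends by $\varepsilon=1/(1+\max_iz_i)$ and $\delta_i=z_i\varepsilon$. ∎

### 3.2. The Reduction

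The next lemma lets us describe a sketch by a formula. It uses the series-parallel construction of [3].

**Lemma 3.6.** Let $\theta_1,\dots,\theta_k$ be unknown thresholds over $\mathbf p$, and let $\psi(\mathbf p,q_1,\dots,q_k)$ be an existential Presburger formula in which the $q_j$ range over $\mathbb Z$. In polynomial time we can construct an environment, an acyclic rise/fall $k$-threshold sketch and a location for which $\mu$ is unsafe iff
$$\psi\big(\mathbf p,\lceil\theta_1^\mu(\mathbf p)\rceil,\dots,\lceil\theta_k^\mu(\mathbf p)\rceil\big)\quad\text{holds for some }\mathbf p .$$
If equality guards are allowed, we can add to this condition that each $\theta_j^\mu(\mathbf p)$ is an integer.

*Proof.* Turn all free and quantified variables of $\psi$ into environment variables, writing integer variables as differences of two. Let $RC$ be true, and let $N$ be one further environment variable. There is one shared variable $v$, and no rule increments it.

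Write the matrix of $\psi$ as a positive Boolean combination of atoms $a\le0$. Represent such an atom by a rule with guard $v\ge a$, a conjunction by series composition, and a disjunction by parallel composition. A process can cross the resulting graph iff the environment variables satisfy the matrix. Append a rule to the target location with the guard
$$\bigwedge_j\big(v\ge\theta_j-q_j\ \wedge\ v<\theta_j-q_j+1\big).$$
Since $v=0$, this says that $q_j=\lceil\theta_j\rceil$ for all $j$. For the last claim, use the guards $v=\theta_j-q_j$ instead. ∎

### 3.3. Wrapping up

**Proof of Theorem 3.1.** Take a window system in variables $\alpha\in\mathbb Q^e$. Let $\mathbf p,\mathbf p'$ be vectors of $e$ environment variables each, and put $\theta=\mathbf s\cdot\mathbf p+\mathbf s'\cdot\mathbf p'$.

We apply Lemma 3.6 to a disjunction $\psi(\mathbf p,\mathbf p',q)$. Its first disjunct is $\mathbf p=\mathbf p'\wedge q\ne0$. An assignment avoids this disjunct iff $\lceil(\mathbf s+\mathbf s')\cdot\mathbf p\rceil=0$ for all $\mathbf p\in\mathbb N^e$, that is, iff $\mathbf s'=-\mathbf s$.

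For each constraint $W(f_0;f_1,\dots,f_r)$, write $f_j(\alpha)=m_j-u_j\cdot\alpha$ and add the disjunct
$$(\mathbf p-\mathbf p',q)\in(u_0,m_0)+\langle(u_1,m_1),\dots,(u_r,m_r)\rangle .$$
We have $m=\lceil u\cdot\alpha\rceil$ iff $m-u\cdot\alpha\in[0,1)$. So the assignment $(\mathbf s,\mathbf s')=(\alpha,-\alpha)$ avoids this disjunct iff $\alpha$ satisfies the constraint.

The safe assignments are therefore the pairs $(\alpha,-\alpha)$ for which $\alpha$ solves the system. Proposition 3.5 completes the proof. ∎

A second threshold lets us test the two ends of a window separately. The width of the window can then be an indeterminate, and solutions can be rescaled.

**Proof of Theorem 3.2.** Again take a window system in $e$ variables. For a form $f(\alpha)=a\cdot\alpha+a_0$, let $\hat f=(a,a_0)\in\mathbb Z^{e+1}$. In particular, $\hat 1=(0,\dots,0,1)$.

For $j=1,2$, put $\theta_j=\mathbf s_j\cdot\mathbf p_j+\mathbf s'_j\cdot\mathbf p'_j$, with vectors of length $e+1$, and abbreviate $u_j=\mathbf p_j-\mathbf p'_j$. Apply Lemma 3.6 to the disjunction of the following formulas:

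1. $u_j=0\wedge q_j\ne0$, for $j=1,2$;
2. $u_1=u_2\wedge q_1\ne q_2$;
3. $u_1=\hat1\wedge q_1\le0$;
4. for each constraint $W(f_0;f_1,\dots,f_r)$, the formula
$$-u_1\in\hat f_0+\langle\hat f_1,\dots,\hat f_r\rangle\ \wedge\ u_2=\hat1+u_1\ \wedge\ q_1\le0\ \wedge\ q_2\ge1 .$$

As before, item 1 forces $\mathbf s_j'=-\mathbf s_j$. Item 2 then forces $\mathbf s_1=\mathbf s_2$, and item 3 forces the last entry of this vector to be positive. So an assignment avoids items 1–3 iff
$$\mathbf s_1=\mathbf s_2=-\mathbf s'_1=-\mathbf s_2'=\lambda\,(\alpha,1)\qquad\text{for some }\alpha\text{ and some }\lambda>0 .$$

In item 4 we then have $\theta_1=-\lambda y$ and $\theta_2=\lambda(1-y)$, where $y$ ranges over $f_0(\alpha)+\langle f_1(\alpha),\dots,f_r(\alpha)\rangle$. The conditions on $q_1$ and $q_2$ say that $0\le y<1$. Thus the assignment is safe iff $\alpha$ solves the system, whatever the value of $\lambda$. For rational $\alpha$, we can choose $\lambda$ to make all coefficients integers, or to put them all in $\mathbb Q\cap[-1,1]$. ∎

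## 4. Complexity of Synthesis with One Threshold

Both large magnitudes and large denominators are needed in Theorem 3.1, as the following result shows.

**Theorem 4.1.** For one-threshold sketches, coefficient synthesis over $\mathbb Z$ and coefficient synthesis over $\mathbb Q\cap[A,B]$ are NEXP-complete. Over $\mathbb Z$, hardness holds already for rise/fall sketches.

### 4.1. Upper Bound over the Integers

Fix a one-threshold sketch with $\theta=\sum_{i\le d}s_iL_i(\mathbf p)$. For $\mu\in\mathbb R^d$, define the linear map
$$h_\mu:\mathbb Z^d\times\mathbb Z\to\mathbb R,\qquad h_\mu(u,m)=m-\mu\cdot u .$$
It maps a linear set $w+\langle V\rangle$ onto $h_\mu(w)+\langle h_\mu(V)\rangle$.

**Lemma 4.2.** There are families $\mathcal E$ and $\mathcal O$ of linear subsets of $\mathbb Z^{d+1}$, with at most exponentially many vectors of at most exponential norm, such that $\mu\in\mathbb R^d$ is safe iff
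$$0\notin h_\mu(\Lambda)\ \text{ for all }\Lambda\in\mathcal E,\qquad h_\mu(\Lambda)\cap(0,1)=\emptyset\ \text{ for all }\Lambda\in\mathcal O .$$
For a rise/fall sketch we may take $\mathcal E=\mathcal O$. Moreover, safety of a rational assignment can be checked in coNP if its bit length is polynomial, and in exponential time if its bit length is exponential.

*Proof.* We may assume that every guard has $c\in\{-1,0,1\}$. To arrange this, let $C$ be the product of the nonzero values $|c|$. Multiply each guard with $c\ne0$ by $C/|c|$, and take $C\theta$ as the new unknown threshold.

Let $q=\lfloor y\rfloor+\lceil y\rceil$ for a real $y$. For every integer $j$ and $c\in\{-1,0,1\}$, we have $j\bowtie cy$ iff $2j\bowtie cq$. So introduce $q$ as a difference of two new environment variables, and replace each guard by
$$2b\cdot x\bowtie c\cdot q+2a(\mathbf p).$$
The result is an ordinary threshold automaton. By (F1), an existential formula $\beta(\mathbf p,q)$ of polynomial size says that it covers $\ell$ with these environment values. Hence $\mu$ is unsafe iff
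$$\exists\mathbf p,m:\quad\big(\beta(\mathbf p,2m)\wedge\theta^\mu(\mathbf p)=m\big)\ \vee\ \big(\beta(\mathbf p,2m-1)\wedge m-1<\theta^\mu(\mathbf p)<m\big).\tag{1}$$

Let $L=(L_1,\dots,L_d)$. We obtain $\mathcal E$ and $\mathcal O$ by applying (F2) to the sets
$$\{(L(\mathbf p),m):\beta(\mathbf p,2m)\}\qquad\text{and}\qquad\{(L(\mathbf p),m):\beta(\mathbf p,2m-1)\}.$$
In a rise/fall sketch, no guard distinguishes $q=2m$ from $q=2m-1$, so the two sets coincide.

For rational $\mu$, condition (1) is an existential Presburger sentence, which gives the coNP bound. Its disjunctive normal form consists of exponentially many integer programs with polynomially many variables, however long $\mu$ is. The exponential time bound follows from (F3). ∎

The condition on $\mathcal E$ leads to the following notion. A *gap constraint* is an expression
$$g\notin\langle f_1,\dots,f_r\rangle,$$
where $r\ge0$ and $g,f_1,\dots,f_r$ are forms in integer variables. We call the $f_i$ its *generators*. A *gap system* is a finite conjunction of gap constraints. Since $g\notin\langle1\rangle$ means $g<0$, gap systems can express linear inequalities and equations.

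**Theorem 4.3.** Consider a gap system with $e\ge1$ variables and $S$ occurrences of forms, all of height at most $H$, where $H\ge\max(2,e)$. If it has an integer solution, then it has one of bit length $(2^eS\log H)^{O(1)}$.

This theorem gives the upper bound over $\mathbb Z$. For integer $\mu$, the map $h_\mu$ takes integer values, so the condition on $\mathcal O$ always holds. The condition on $\mathcal E$ consists of the gap constraints $-h_\mu(w)\notin\langle h_\mu(V)\rangle$ in the $d$ variables $\mu$, with $S$ and $H$ at most exponential. Hence it suffices to guess an assignment of exponential bit length and check it by Lemma 4.2.

We prove Theorem 4.3 in three steps. The first preserves those constraints that hold for reasons of divisibility.

**Lemma 4.4.** Suppose that no form of the system vanishes at $z^*\in\mathbb Z^e$. There are a modulus $M$ of bit length polynomial in $S$, $e$ and $\log H$, and a residue class of $\mathbb Z^e$ modulo $M$, whose members $z$ have the following properties.

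- (i) For each constant form $\gamma$ of the system, $z\equiv z^*\pmod{|\gamma|}$.
- (ii) For each constraint with $r\ge1$, if $g(z^*)$ is not an integer combination of the $f_i(z^*)$, then $g(z)$ is not an integer combination of the $f_i(z)$.

*Proof.* The coefficients of all the forms make up an $S\times(e+1)$ matrix. Its minors have absolute value at most $\Delta=(e+1)!\,H^{e+1}$. Let $D=\lfloor\log_2\Delta\rfloor$. For every prime $\pi$, the $\pi$-adic valuation $v_\pi$ of a nonzero minor is at most $D$.

For each constraint satisfying the hypothesis of (ii), choose a *witness prime* $\pi$ with $v_\pi(f_i(z^*))>v_\pi(g(z^*))$ for all $i$.

*Large primes.* Suppose that a constraint has a witness $\pi>\Delta$. Every submatrix has the same rank modulo $\pi$ as over $\mathbb Q$. The equations $f_1=\dots=f_r=0$ have the solution $z^*$ modulo $\pi$, so they are consistent over $\mathbb Q$.

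Also, $g$ is not a rational combination of the forms $f_i$. Otherwise Cramer's rule would give $\delta g=\sum_in_if_i$ with integers $n_i$ and a nonzero minor $\delta$. Since $\pi\nmid\delta$, this contradicts the choice of $\pi$.

Both facts are statements about ranks, so they hold modulo every prime $\pi'>\Delta$. Over any field, an affine function that vanishes on the nonempty solution set of a linear system is a combination of its equations. Hence some residue class modulo $\pi'$ satisfies $f_1\equiv\dots\equiv f_r\equiv0$ and $g\not\equiv0$, which ensures (ii) for this constraint. Give each such constraint its own prime $\pi'>\Delta$. By Bertrand's postulate, these primes can be taken to be at most $2^S\Delta$.

*Small primes.* Let $\pi\le\Delta$ be a witness prime or a prime divisor of a constant form. There are at most $S(1+\log_2H)$ such primes. Write $v=v_\pi$, and work with rationals whose denominators are prime to $\pi$. Consider the vectors $y$ of such rationals for which

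- $y\equiv z^*\pmod{\pi^D}$,
- no form of the system vanishes at $y$, and
- $v(f(y))>v(f'(y))$ whenever $f,f'$ are forms of the system with $v(f(z^*))>v(f'(z^*))$.

The vector $z^*$ qualifies. Choose a qualifying $y$ that minimizes $\sum_fv(f(y))$. We claim that every $v(f(y))$ is at most $D+S(D+1)$.

Suppose not. Then one of the $S$ intervals $(a,a+D+1]$, where $a=D+j(D+1)$ and $0\le j<S$, contains none of the valuations. Let $F$ be the nonempty set of forms whose valuation at $y$ is at least $a+D+2$. Write these forms as the rows of $Pz+\eta$, and let $\rho$ be the rank of $P$.

Each $(\rho+1)$-minor of $(P\mid\eta)$ equals the corresponding minor of $(P\mid Py+\eta)$. Such a minor either omits the last column and is zero, or has valuation greater than $D$ and is therefore zero as well. So all forms in $F$ are rational combinations of $\rho$ of them, whose rows contain a nonsingular $\rho\times\rho$ submatrix of $P$. Adjust the corresponding $\rho$ coordinates of $y$ by Cramer's rule. This gives a common zero $y^\circ$ of $F$ with $y^\circ\equiv y\pmod{\pi^{a+2}}$.

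Now put $y'=y^\circ+(y-y^\circ)/\pi$, so that $y'\equiv y\pmod{\pi^{a+1}}$. Forms outside $F$ have valuation at most $a$ at $y$, and they keep it at $y'$. For $f\in F$ we have $f(y')=f(y)/\pi$, whose valuation still exceeds $a$. Thus $y'$ qualifies and has a smaller sum of valuations. This contradiction proves the claim.

We impose $z\equiv y\pmod{\pi^{(S+1)(D+1)}}$. Then all forms have the same valuations at $z$ and at $y$, which ensures (ii) for the constraints with witness $\pi$. We also get $z\equiv z^*\pmod{\pi^D}$. Since $v_\pi(\gamma)\le D$ for every constant form $\gamma$, these congruences together ensure (i).

The Chinese remainder theorem combines the conditions for all the primes, and the product of their moduli has the stated bit length. ∎

Call a solution *generic* if no nonzero form of height at most $H^2$ vanishes at it.

**Lemma 4.5.** If the system has a generic solution, then it has a solution of bit length polynomial in $S$, $e$ and $\log H$.

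*Proof.* Let $z^*$ be a generic solution. Delete all generators that are the zero form. No left-hand side is the zero form, since $0$ lies in every monoid. So no form of the system vanishes at $z^*$, and Lemma 4.4 gives a residue class modulo some $M$.

*Choosing a direction.* Write $\bar f$ for the linear part of a form $f$. If $f$ is nonconstant and has height at most $H^2$, then $|\bar f(z^*)|>H^2$, for otherwise the form $\bar f-\bar f(z^*)$ would contradict genericity. Hence $f(z^*)$ and $\bar f(z^*)$ have the same sign. By (F4), there is $w\in\mathbb Z^e$ with $\|w\|\le R:=e!\,H^{2e}$ such that $\bar f(w)$ has the sign of $f(z^*)$ for all these $f$.

*Choosing a point.* Put $C=2eHR+1$ and $G=(C+1)H\ge H^2$. Choose $y$ in the residue class one coordinate at a time, taking the least possible value with
$$y_j>G(1+y_1+\dots+y_{j-1}).$$
No nonzero form of height at most $G$ vanishes at $y$, because its last nonzero term dominates the others. Let $T$ be the least multiple of $M$ exceeding $2G(1+y_1+\dots+y_e)$, and put $z=y+Tw$.

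The point $z$ lies in the residue class and has the required bit length. Every form $f$ of height at most $G$ satisfies
$$f(z)=f(y)+T\bar f(w),\qquad|f(y)|<T/2.\tag{2}$$
This has two consequences.

- (a) No nonzero form of height at most $G$ vanishes at $z$.
- (b) Every form of height at most $H^2$ has the same sign at $z$ as at $z^*$.

We check that $z$ satisfies each constraint $g\notin\langle f_1,\dots,f_r\rangle$. For $c\in\mathbb N^r$, write $g_c=g-\sum_ic_if_i$.

*Case 1: the values $f_i(z^*)$ have both signs.* By (F5), the monoid they generate is a group. So $g(z^*)$ is not an integer combination of them, and property (ii) applies.

In the remaining cases we may assume that all $f_i(z^*)$ are positive, by negating all forms of the constraint if necessary. By (b), all $f_i(z)$ are then positive too.

*Case 2: some generator is a constant $\gamma$.* Any $\gamma$ positive integers include a nonempty subfamily whose sum is a multiple of $\gamma$. So, at either of the points $z$ and $z^*$, the constraint fails iff some $g_c$ with $\sum_ic_i<\gamma$ takes a value in $\gamma\mathbb N$. These forms have height at most $\gamma H\le H^2$. By (b) and (i), each of them has the same sign and the same residue modulo $\gamma$ at both points. Hence the constraint holds at $z$.

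*Case 3: no generator is constant.* This includes the case $r=0$. Suppose that $g_c(z)=0$ for some $c\in\mathbb N^r$. By (2), we have $f_i(z)>T/2$ for all $i$, and $|g(z)|<TeHR+T/2$. Hence $\sum_ic_i\le C$, and $g_c$ has height at most $G$. By (a), $g_c$ is the zero form. Then $g_c(z^*)=0$, contradicting the assumption that $z^*$ is a solution. ∎

The last step removes the assumption of genericity by eliminating variables.

**Proof of Theorem 4.3.** Let $z^*$ be a solution. If it is not generic, it satisfies a nontrivial equation $a_0+a_1z_1+\dots+a_ez_e=0$ of height at most $H^2$, and we may assume that $a_e\ne0$. Let $\rho_i$ be the remainder of $z_i^*$ modulo $|a_e|$, and substitute
$$z_i=\rho_i+|a_e|\,y_i\quad(i<e),\qquad z_e=-\frac1{a_e}\Big(a_0+\sum_{i<e}a_iz_i\Big).$$
Some integer vector $y^*$ is mapped to $z^*$. The expression for $z_e$ has integer linear coefficients in $y$ and an integer value at $y^*$, so it is a form in $y$. All the substituted forms have height at most $eH^2$.

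The new system is solvable, has $e-1$ variables and $S$ forms, and has height at most $H+e^2H^3\le H^6$. Each of its solutions gives a solution of the old system.

Repeat this with $H^6$ in place of $H$. After at most $e$ rounds, either there is a generic solution or no variables remain, and the height bound is at most $H^{6^e}$. Applying Lemma 4.5 and undoing the substitutions gives a solution of the claimed bit length. ∎

### 4.2. Upper Bound over a Bounded Interval

For rational assignments, the condition on $\mathcal O$ matters. We show that on a bounded box it is decided by finitely many linear tests.

**Lemma 4.6.** Let $K\ge1$ be an integer, and let $J$ be $(0,1)$ or $[0,1)$. Let $y,y'\in[-K,K]^{r+1}$. Suppose that $c+\sum_{i=0}^rc_iy_i$ and $c+\sum_{i=0}^rc_iy_i'$ have the same sign for all integers with $|c|+\sum_i|c_i|\le4K$. Then $y_0+\langle y_1,\dots,y_r\rangle$ misses $J$ iff $y_0'+\langle y_1',\dots,y_r'\rangle$ misses $J$.

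*Proof.* By symmetry, it suffices to assume that the first set misses $J$ and to show that the second does. Delete the zero generators, which have the same indices in $y$ and $y'$.

*Case 1: the generators have a common sign, and $|y_i|\ge1$ for all $i\ge1$.* The same then holds for $y'$. If $y_0'+\sum_{i\ge1}c_iy_i'\in J$, then $\sum_{i\ge 1}c_i\le K+1$. Membership in $J$ is determined by the signs of this expression and of this expression minus $1$. Since $K+3\le4K$, we would get $y_0+\sum_{i\ge1}c_iy_i\in J$, a contradiction.

*Case 2: the generators have a common sign, and $|y_i|<1$ for some $i\ge1$.* A progression with step $y_i$ cannot jump over $J$. So $y_0$ lies to the right of $J$ if the generators are positive, and to the left of $J$ if they are negative. The same holds for $y'$, and so the second set misses $J$.

*Case 3: the generators have both signs.* Say $y_1>0$. By (F5), and because $J$ is missed, they generate a group $g\mathbb Z$ with $g\ge1$. For $i\ge1$, write $y_i=m_ig$ with integers $|m_i|\le K$. The relations $m_1y_i=m_iy_1$ and $y_1\ge m_1$ carry over to $y'$. Therefore $y_i'=m_ig'$, where $g'=y_1'/m_1\ge1$.

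Suppose that $y_0'+jg'\in J$ for an integer $j$. Then $|j|\le K+1$, and this membership is determined by the signs of
$$m_1y_0'+jy_1'\qquad\text{and}\qquad m_1y_0'+jy_1'-m_1 .$$
Since $3K+1\le4K$, we get $y_0+jg\in J$, a contradiction. ∎

A *$G$-cell* is a maximal subset of $\mathbb R^d$ on which every form of height at most $G$ has constant sign.

**Corollary 4.7.** There is an at most exponential $G$ such that $[A,B]^d$ is a union of $G$-cells and the following holds. For all $\Lambda\in\mathcal O$ and $J\in\{(0,1),[0,1)\}$, the set $\{\mu\in[A,B]^d:h_\mu(\Lambda)\cap J=\emptyset\}$ is a union of $G$-cells.

*Proof.* Let $H\ge1$ bound the entries of the vectors in $\mathcal O$. Put $K=H(1+d\max(|A|,|B|))$ and $G=4KH$. For each of these vectors $v$, the expression $h_\mu(v)$ is a form in $\mu$ of height at most $H$, and its values on the box lie in $[-K,K]$. The combinations in Lemma 4.6 are therefore forms of height at most $G$. ∎

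We can now prove the upper bound over $\mathbb Q\cap[A,B]$. Let $\mu^*$ be a safe rational assignment in the box. Write rational assignments as $\mu=z/z_0$, with $(z,z_0)\in\mathbb Z^{d+1}$. Consider the gap system which says that

- every homogeneous form of height at most $G$ has the same sign at $(z,z_0)$ as at $(\mu^*,1)$, so that in particular $z_0>0$, and
- the map $(u,m)\mapsto z_0m-z\cdot u$ has no zero on any $\Lambda\in\mathcal E$.

This system has $d+1$ variables, and its parameters $S$ and $H$ are at most exponential. Clearing the denominators of $\mu^*$ gives a solution. By Lemma 4.2 and Corollary 4.7, every solution gives a safe assignment in the box. By Theorem 4.3, some solution has exponential bit length. Guessing and checking the corresponding assignment puts the problem in NEXP.

### 4.3. Lower Bound

We complete the proof of Theorem 4.1 by a reduction from succinct 3-SAT, which is NEXP-complete [17, Section 20.1]. An instance is a circuit that maps the binary index of a clause to its three literals.

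By Ingham's theorem [9], there is a constant $i_0$ such that every block $B_i=[(i+i_0)^3,(i+i_0+1)^3)$ with $i\in\mathbb N$ contains a prime. As in [8], the primes in $B_i$ represent the $i$-th Boolean variable.

Let $\theta=s\cdot p$. Let $\psi(p,q)$ say that there are a clause, with variables $i_1,i_2,i_3$, and primes $\pi_j\in B_{i_j}$ such that for $j=1,2,3$:

- $\pi_j$ does not divide both $p$ and $q$, and
- the $j$-th literal is false when its variable is given the truth value of "$\pi_j$ divides $q$".

We can write $\psi$ as an existential Presburger formula of polynomial size. The clause index and the primes have polynomially many bits, which we quantify separately. The conditions on them, including primality [1], are checked by polynomial-size circuits, which we encode with $0/1$ variables. The product of $\pi_j$ with an integer variable $y$ is $\sum_l2^ly_l$, where $y_l$ equals $y$ or $0$ according to the $l$-th bit of $\pi_j$. So remainders modulo $\pi_j$ are expressible.

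Apply Lemma 3.6 to $\psi$, using the rise/fall version over $\mathbb Z$ and the equality version over $\mathbb Q\cap[0,1]$. In either case, let $s=a/a'$ in lowest terms, with $a'\ge1$. This assignment is unsafe iff $\psi(ka',ka)$ holds for some $k\in\mathbb N$.

If a prime $\pi$ does not divide both $ka'$ and $ka$, then $\pi\nmid k$, and so $\pi\mid ka$ iff $\pi\mid a$. For $k=1$, no prime divides both. Hence $s$ is safe iff every clause is satisfied for every choice of representing primes, when a prime $\pi$ is read as the truth value of "$\pi\mid a$".

If $s$ is safe, choosing one prime from each block therefore gives a satisfying valuation. Conversely, given a satisfying valuation, let $a$ be the product of all primes in the blocks of the true variables. Then $s=a$ is safe over $\mathbb Z$, and $s=a/(a+1)$ is safe over $\mathbb Q\cap[0,1]$. This proves Theorem 4.1. ∎

### 4.4. A Special Case: Rise and Fall Guards

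The reduction over $\mathbb Q\cap[0,1]$ used an equality guard to detect that a rational threshold is an integer. The guards in [4] use only $\ge$ and $<$. For rise/fall sketches, the safe assignments have a much simpler structure.

**Theorem 4.8.** For a one-threshold rise/fall sketch, the safe real assignments in $[A,B]^d$ form a finite union of rational polyhedra, not necessarily closed. If there is such an assignment, then there is a rational one of polynomial bit length. Coefficient synthesis over $\mathbb Q\cap[A,B]$ is $\Sigma_2^p$-complete for these sketches.

*Proof.* Here $\mathcal E=\mathcal O$. So $\mu$ is safe iff $h_\mu(\Lambda)$ misses $[0,1)$ for all $\Lambda\in\mathcal O$. By Corollary 4.7, the safe assignments in the box form a union of $G$-cells, which proves the first claim.

Given a safe $\mu$ in the box, apply (F4) to $(\mu,1)$ and $G$. This gives integers $(z,z_0)$ of absolute value at most $(d+1)!\,G^{d+1}$, with $z_0>0$, such that $z/z_0$ lies in the cell of $\mu$. This proves the second claim. Guessing this assignment and checking it in coNP gives membership in $\Sigma_2^p$.

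For hardness, take a Boolean sentence $\exists X_0\dots X_{k-1}\,\forall Y\,\varphi$. Let $\theta=s\cdot p$ and $[A,B]=[0,2^k-1]$, and apply Lemma 3.6 to
$$p=1\ \wedge\ \exists\text{ bits }X,Y:\ \ q=\sum_i2^iX_i\ \wedge\ \neg\varphi(X,Y).$$
A value $s\in[A,B]$ is safe iff the binary digits of $\lceil s\rceil$ make $\forall Y\varphi$ true. ∎

This reduction also works over $\mathbb Z\cap[A,B]$, which gives the hardness in the first row of the table.

Now let $n$ be a distinguished environment variable. Following [12], call $\mu$ *sane* if $0\le\theta^\mu(\mathbf p)\le n$ for all $\mathbf p\in RC$.

**Corollary 4.9.** If a one-threshold rise/fall sketch has a sane safe real assignment, then it has a sane safe rational assignment of polynomial bit length. Hence the existence of a sane safe assignment, with no bound on its denominators, is in $\Sigma_2^p$.

*Proof.* By (F2), $RC$ is a union of linear sets $w+\langle V\rangle$ with at most exponential entries. Write $w_n$ for the $n$-coordinate of $w$. An assignment is sane iff
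$$0\le\theta^\mu(w)\le w_n\qquad\text{and}\qquad0\le\theta^\mu(w+v)-\theta^\mu(w)\le v_n$$
for all these linear sets and all $v\in V$. These are sign conditions on forms in $\mu$ of at most exponential height.

Let $\mu$ be sane and safe. The restriction of $\theta^\mu$ to $RC$ is determined by its values at the points $w$ and $w+v$, and these values are at most exponential. By Cramer's rule, some assignment with at most exponential entries gives the same values. This assignment is also sane and safe.

Apply the proof of Theorem 4.8 to a box containing it, with $G$ enlarged to cover the sanity conditions. This gives the required rational assignment. Finally, sanity is a universal Presburger condition, so it can be checked in coNP. ∎

## 5. Conclusion

For coverability properties, synthesis of one unknown threshold is decidable if either the denominators or the magnitudes of its coefficients are bounded, and undecidable if neither is. For two unknown thresholds, each bound on its own leaves the problem undecidable.

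The upper bounds use the automaton only through the formula $\beta$ of Lemma 4.2, so they also give a statement about Presburger arithmetic. Given an existential formula $\psi(u,m)$ with $u\in\mathbb Z^d$ and $m\in\mathbb Z$, it is NEXP-complete to decide whether some $\mu\in\mathbb Z^d$ makes $\psi(u,\mu\cdot u)$ false for all $u$. Membership follows from Lemma 3.6 and Theorem 4.1, and hardness from Section 4.3.

Our undecidability proofs use thresholds with many coefficients. We leave open whether synthesis is decidable for two or three sane thresholds of the shape $s_0+s_1n+s_2t$ with unbounded denominators. We also leave open whether our upper bounds extend to all the temporal specifications considered in [4, 12].
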